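# Networked control systems with order-preserving delays: an asymptotically sharp small-gain threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear Networked Control Systems (NCSs) with an open-loop stable plant and $N$ sensor nodes, scheduled by the Try-Once-Discard (TOD) or the Round-Robin (RR) protocol. We ask which loop gains guarantee Input-to-State Stability (ISS) for *every* finite bound on the delays and sampling intervals. The gain is the integral of the spectral norm of the open-loop impulse response, with outputs scaled by the TOD weights. For scalar nodes whose packets arrive in the order of sending, the threshold under both protocols is $(1+o(1))\pi/(2\ln N)$ as $N\to\infty$. This is asymptotically the same as with no communication delays. If an old packet may overwrite a newer one, the RR threshold falls to $1/\sqrt N$ whenever a Hadamard matrix of order $N$ exists. For nodes of arbitrary dimensions with ordered packets, the threshold has order $1/\ln N$. The analysis uses a functional that does not increase under monotone changes of time.

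## 1 Introduction

When several sensors share one channel, a protocol decides which of them transmits. The standard choices are TOD and RR [2]. They have been analyzed by hybrid [3, 4] and discrete-time [5] methods for delays shorter than the sampling interval. Longer delays were treated by the time-delay approach of Liu, Fridman and Hetel [1, 6], later extended to decentralized systems [7]. Integral quadratic constraints for asynchronous links are given in [8]. These results certify stability for a given bound on the delays.

With long delays, many packets may be in flight. It is assumed in [1] that they do not overtake each other, and the hybrid model of [1] is built on this assumption. *How much stability does the assumption itself provide?*

To isolate its effect, we require stability for every delay bound. The classical delay-independent conditions compare the system with a positive one [9, 10]. For a static loop matrix $M$, they require the matrix of absolute values of its entries to have spectral radius below one. In terms of the spectral norm this gives $\|M\|<1/\sqrt N$. These conditions make no use of packet order.

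In the present paper we show that, for open-loop stable plants with scalar nodes, packet order improves $1/\sqrt N$ to $(1+o(1))\pi/(2\ln N)$, and that the constant $\pi/2$ is optimal. Order is needed only among the packets of each node, and the number of packets in flight is not restricted.

Two earlier ideas are used. Our functional is an integral of the truncated variation [11]. It is equivalent to the norm of a space obtained by interpolation between bounded variation and boundedness. The fact that this space is Euclidean up to logarithmic factors in finite dimensions goes back to Pisier and Xu [12]. Our unstable example rests on the logarithmic growth of triangular truncation [13], which also affects Gauss–Seidel iterations [14, 15]. The contributions here are a matrix inequality for the functional with the sharp leading constant, and the resulting stability thresholds. All proofs are self-contained.

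**Notation:** $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms, and $\|\cdot\|$ is the spectral norm. We write $a_+=\max\{a,0\}$ and $\mathbf 1=\mathrm{col}\{1,\dots,1\}$. A Hadamard matrix of order $N$ is an $N\times N$ matrix with entries $\pm1$ and orthogonal rows. Such matrices exist when $N$ is a power of two.

## 2 Problem formulation

### 2.1 The description of the NCS

Consider the closed loop
$$
\dot x(t)=Ax(t)+BKv(t)+D\omega(t),\qquad y=Cx=\mathrm{col}\{y_1,\dots,y_N\}, \tag{1}
$$
where $A$ is Hurwitz, $N\ge2$, $y_i=C_ix\in\mathbb R^{n_i}$, $n_y=\sum n_i$ and $K=[K_1\cdots K_N]$. Let $\Delta<\infty$ be the essential supremum of $|\omega|$.

At the instants $0=s_0<s_1<\cdots$, with $s_k\to\infty$, one node $i_k^*$ sends the packet $y_{i_k^*}(s_k)$. It arrives at time $t_k$ and overwrites the block $v_{i_k^*}$ of the held signal $v$. Simultaneous arrivals are processed in the order of sending. We assume
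$$
s_{k+1}-s_k\le\tau_M,\qquad 0\le t_k-s_k\le\tau_M. \tag{2}
$$
Let $\hat y(s_k)$ collect the last values sent by the nodes up to and including $s_k$. Both $v$ and $\hat y$ start from an arbitrary vector $v^0=\hat y(s_{-1})$.

We distinguish three classes of delays:

- *zero*: $t_k=s_k$ for all $k$;
- *ordered*: $t_k\le t_l$ whenever $k<l$ and $i_k^*=i_l^*$;
- *unordered*: only (2) is required.

The delays of [1] are ordered.

### 2.2 Scheduling protocols and thresholds

Under RR, the nodes transmit in the cyclic order $1,\dots,N$. Under weighted TOD, $i_k^*$ is any index maximizing $|\sqrt{Q_i}\,(\hat y_i(s_{k-1})-y_i(s_k))|$, where $Q_i>0$. Replacing $C_i$ by $\sqrt{Q_i}C_i$ and $K_i$ by $K_iQ_i^{-1/2}$, we take $Q_i=I$. After this scaling, the *loop gain* is
$$
\gamma=\int_0^\infty\|g(t)\|\,dt,\qquad g(t)=Ce^{At}BK.
$$

**Definition 2.1.** Fix a protocol and a class of delays. The NCS is *delay-independently ISS* if for every $\tau_M>0$ there exist $c,\delta>0$ such that all solutions whose timing belongs to the class and satisfies (2) obey
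$$
|x(t)|+|v(t)|\le ce^{-\delta t}\big(|x(0)|+|v^0|\big)+c\Delta,\qquad t\ge0. \tag{3}
$$

**Definition 2.2.** Fix a protocol and the dimensions $n_1,\dots,n_N$. The *threshold* of a class of delays is the supremum of those $\bar\gamma$ for which every system (1) with $\gamma<\bar\gamma$ is delay-independently ISS. The three thresholds are denoted by
$$
\gamma_{\rm unord}\le\gamma_{\rm ord}\le\gamma_{\rm zero}.
$$

Section 3 bounds $\gamma_{\rm ord}$ from below. Section 4 gives the matching upper bound on $\gamma_{\rm zero}$. Section 5 treats $\gamma_{\rm unord}$.

## 3 ISS under TOD/RR protocol: ordered delays

For an $L$-periodic sequence $f$ in a Euclidean space and $\lambda\ge0$, define
$$
W_\lambda(f)=\max\sum_{q=1}^{m}\big(|f(l_q)-f(l_{q-1})|-\lambda\big)_+,\qquad
[f]^2=2\int_0^\infty W_\lambda(f)\,d\lambda. \tag{4}
$$
The maximum is over all partitions $l_0<\dots<l_m=l_0+L$. Thus $\mathrm{TV}(f)=W_0(f)$ is the total variation over a period.

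The function $[\cdot]^2$ is convex, even and homogeneous of degree two, so $[\cdot]$ is a seminorm. It does not increase when entries are deleted, and does not change when an entry is repeated in place. Since $2\int_0^\infty(d-\lambda)_+d\lambda=d^2$ for $d\ge0$, every partition satisfies
$$
\sum_q|f(l_q)-f(l_{q-1})|^2\le[f]^2\le\mathrm{TV}(f)^2. \tag{5}
$$

Split $\mathbb R^{n_y}$ into *blocks*, taken to be either the $N$ nodes or the $n_y$ scalar coordinates. Consider the functional
$$
V(f)=\Big(\sum_{\text{blocks }i}[f_i]^2\Big)^{1/2}.
$$
For a function $f$ on an interval $I$, let $[f]_I$ and $V_I(f)$ be the suprema of $[\cdot]$ and $V$ over the periodically extended sequences
$$
(0,f(r_1),\dots,f(r_m)),\qquad r_1\le\dots\le r_m\ \text{ in }I.
$$
Passing to a common refinement gives $V_I(f)^2=\sum_i[f_i]_I^2$. Hence $V_I$ *does not increase when each block is resampled by its own nondecreasing change of time.*

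**Lemma 3.1.** Suppose that, for all square matrices $M$ and all periodic sequences $f$ of dimension $n_y$,
$$
V(Mf)\le\kappa\|M\|\,V(f). \tag{6}
$$
If $\kappa\gamma<1$, then the NCS with ordered delays is delay-independently ISS under TOD and under RR.

**Proof.** Set $x(t)=x(0)$ and $v(t)=v^0$ for $t<0$, and let
$$
\rho(t)=\sup_{s\in[t-\tau_M,t]}\big(|x(s)|+|v(s)|\big).
$$
Fix $I=[r,r+T]$ with $r\ge0$, and put $\sigma=\rho(r)+(1+T)\Delta$. Below, $c$ denotes constants that depend only on the system, $\kappa$ and $\tau_M$.

*Step 1: a bound on $I$.* On $I$ we have $y=y^0+\int_0^Tg(\theta)v^\theta\,d\theta$. Here $y^0$ is the response to $x(r)$ and $\omega$, while $v^\theta(t)$ equals $v(t-\theta)$ for $t-\theta\ge r$ and zero otherwise.

Since $A$ is Hurwitz, the supremum and the variation of $y^0$ are at most $c\sigma$. By (5), $V_I(y^0)\le c\sigma$. Also $V_I(v^\theta)\le V_I(v)$. The triangle inequality and (6), applied on each finite grid, give
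$$
V_I(y)\le c\sigma+\kappa\gamma V_I(v). \tag{7}
$$

Write each block as $v_i=v_i'+v_i''$. The term $v_i''$ is zero until the first packet of that node sampled after $r$ arrives, and equals $v_i$ from then on. Since the delays are ordered, $[v_i'']_I\le[y_i]_I$.

The term $v_i'$ takes the value $v_i(r)$, then possibly ordered samples of $y_i$ from $[r-\tau_M,r]$, and then possibly zero. On $[r-\tau_M,r]$ we have $|y|+|\dot y|\le c\sigma$, so $[v_i']_I\le c\sigma$ by (5). Thus $V_I(v)\le V_I(y)+c\sigma$.

The function $y$ is Lipschitz on $I$, so $V_I(y)<\infty$. Using (7), and then (5) and (1), we obtain
$$
V_I(y)+V_I(v)\le c\sigma,\qquad \sup_I\rho\le c\sigma. \tag{8}
$$

*Step 2: a window on which $y$ is almost constant.* For a positive integer $m$, let $\ell=(N+3)\tau_M+m$ and $T=m\ell$. Divide $I$ into $m$ windows of length $\ell$. By (5) and (8), on one window $[a,a+\ell]$ the range of $y$ has diameter at most $\varepsilon=c\sigma/\sqrt m$.

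The interval $[a,a+(N+1)\tau_M]$ contains $N+1$ consecutive sampling instants. Some node is served twice among them. Let $s_l$ be its second service. We claim that
$$
|\hat y_i(s_l)-y_i(s_l)|\le\varepsilon\quad\text{for every node }i.
$$
Under TOD, the error of the served node just before $s_l$ is at most $\varepsilon$, and it is the largest error. Under RR, every node has been served in $[a,s_l]$. This proves the claim.

For $t\in[a+(N+2)\tau_M,a+\ell]$, all packets up to number $l$ have arrived. By order, $v_i(t)$ is either $\hat y_i(s_l)$ or a later sample from the window. Therefore
$$
|v(t)-y(a)|\le2\sqrt N\varepsilon. \tag{9}
$$

*Step 3: contraction.* Let $\bar x=-A^{-1}BKy(a)$. By (1), (8), (9) and the exponential decay of $e^{At}$,
$$
|x(t)-\bar x|\le c(\sigma/\sqrt m+\Delta),\qquad t\in[a+\ell-\tau_M,a+\ell]. \tag{10}
$$
Taking $M$ to be the identity in (6) shows that $\kappa\ge1$, so $\gamma<1$. Moreover, $C\bar x=\int_0^\infty g(t)\,dt\;y(a)$ has norm at most $\gamma|y(a)|$. Together with (10) and $|y(t)-y(a)|\le\varepsilon$, this gives
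$$
(1-\gamma)|y(a)|\le|y(a)-C\bar x|\le c(\sigma/\sqrt m+\Delta).
$$
Returning to (9) and (10), we find $\rho(a+\ell)\le c(\sigma/\sqrt m+\Delta)$.

Now fix $m$ so that the last constant satisfies $c/\sqrt m\le1/2$. For every $r\ge0$ there is then $r'\in[r+\ell,r+T]$ with $\rho(r')\le\rho(r)/2+c'\Delta$, where $c'$ is independent of $r$ and of the solution. Iterating, and using (8) between successive times, gives (3) with $\delta=(\ln2)/T$. ∎

It remains to estimate $\kappa$. For a positive integer $p$, define
$$
E(\ell)=2+\ln(1+4ep\ell),\qquad
\kappa_p=\inf_{0\le a<b}\frac{\frac2\pi\big(aE(a)+bE(b)\big)+\sqrt p\,e^{-a}}{b-a}. \tag{11}
$$
The choices $(a,b)=(0,\sqrt p)$ and, for large $p$, $(a,b)=(\frac12\ln p,\ln^2p)$ give
$$
\kappa_p\le\frac3\pi\ln p+4,\qquad
\kappa_p\le\frac2\pi\ln p+\frac4\pi\ln\ln p+O(1). \tag{12}
$$

The following lemma is the main technical step (see Appendices A and B for the proof).

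**Lemma 3.2.**

(i) If the blocks are the scalar coordinates, then (6) holds with $\kappa=\kappa_{n_y}$.

(ii) If the blocks are the nodes, then (6) holds with $\kappa=c_0\ln(2N)$, where $c_0$ is an absolute constant.

Lemmas 3.1 and 3.2 give the stability result.

**Theorem 3.3.** Let $A$ be Hurwitz and
$$
\gamma\cdot\min\{\kappa_{n_y},\,c_0\ln(2N)\}<1.
$$
Then the NCS with ordered delays is delay-independently ISS under TOD and under RR. In particular, $\gamma\,(\frac3\pi\ln n_y+4)<1$ suffices.

**Remark 3.4.** The theorem also covers a network that reorders packets, provided the receiver discards any packet older than the one it holds from the same node. Indeed, the held signal is then the one produced by the ordered arrival times $t_k'=\min\{t_l:\ l\ge k,\ i_l^*=i_k^*\}$, which satisfy (2).

## 4 Instability under TOD/RR protocol: zero delays

Define
$$
\phi_j=\frac{(2j-1)\pi}{2N},\qquad c_j=\frac1{N\sin\phi_j},\qquad \Lambda_N=\sum_{j=1}^Nc_j.
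$$
Sums of this kind appear in the norms of triangular truncation computed in [13]. Since $1/\sin\phi-1/\phi-1/(\pi-\phi)$ is bounded on $(0,\pi)$,
$$
\Lambda_N=\frac2\pi\ln N+O(1). \tag{13}
$$

**Lemma 4.1.** For every $\varepsilon>0$ there is a system (1) with $N$ scalar nodes and $\gamma<1/\Lambda_N+\varepsilon$ that has an exponentially growing solution with $\omega=0$, periodic sampling and zero delays. The same solution is generated by TOD and by RR.

**Proof.** Let $Sw=\mathrm{col}\{-w_N,w_1,\dots,w_{N-1}\}$ and
$$
H=-\sum_{j=1}^Nc_jS^{1-j}.
$$
The matrix $S^{-1}$ is orthogonal, with eigenvalues $e^{\mathrm i(2m-1)\pi/N}$, $m=1,\dots,N$. The corresponding eigenvalue of $H$ has the same modulus as
$$
\frac1N\sum_{j=1}^N\frac{e^{\mathrm i(2m-1)\phi_j}}{\sin\phi_j}.
$$
The real part of this sum vanishes by the symmetry $\phi\mapsto\pi-\phi$. The imaginary part equals one, because
$$
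\frac{\sin(2m-1)\phi}{\sin\phi}=1+2\sum_{r=1}^{m-1}\cos2r\phi,\qquad \sum_j\cos2r\phi_j=0\quad(0<r<N).
$$
As $H$ is normal, it is orthogonal. Thus the system with $A=-I$, $B=\gamma H$ and $C=K=I$ has loop gain $\gamma$.

The first entry of $S^{1-j}\mathbf 1$ is $1$ for all $j=1,\dots,N$. Every other entry is $1$ for $j=1$ and $-1$ for $j=N$. Hence
$$
(H\mathbf 1)_1=-\Lambda_N,\qquad |(H\mathbf 1)_i|<\Lambda_N\quad(i\ge2). \tag{14}
$$
For $\mu>1$ and $q\in(0,1)$, put
$$
w=\mathrm{col}\{1,\mu,\dots,\mu^{N-1}\},\qquad
\xi=\gamma(1-q)(I-q\mu^{-1}S^{-1})^{-1}Hw.
$$
For $(\mu,q)$ near $(1,0)$, (14) allows us to choose $\gamma>0$ so that $\xi_1=-\mu^N$. As $(\mu,q)\to(1,0)$, we have $\gamma\to1/\Lambda_N$ and $|w_1-\xi_1|\to2$, while the other $|w_i-\xi_i|$ have limits below $2$. Fix $(\mu,q)$ so that $\gamma<1/\Lambda_N+\varepsilon$ and the first error is strictly the largest.

Take the sampling period $\ln(1/q)$, $x(0)=\xi$ and $v^0=w$. Both protocols serve node 1, which gives $\hat y(s_0)=\mu Sw$. Since $H$ commutes with $S$,
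$$
x(s_1)=q\xi+(1-q)\gamma\mu HSw=\mu S\xi.
$$
As $S$ is a signed cyclic shift, both protocols next serve node 2. By induction, they agree forever and $x(s_k)=(\mu S)^k\xi$. ∎

The example extends to any node dimensions by adding zero outputs. Combining it with Theorem 3.3, (12) and (13) yields the main result.

**Theorem 4.2.** Under TOD and under RR, for any node dimensions,
$$
\frac1{\min\{\kappa_{n_y},\,c_0\ln(2N)\}}\le\gamma_{\rm ord}\le\gamma_{\rm zero}\le\frac1{\Lambda_N}.
$$
Thus both thresholds have order $1/\ln N$. For scalar nodes, as $N\to\infty$,
$$
\frac2\pi\ln N-O(1)\le\frac1{\gamma_{\rm zero}}\le\frac1{\gamma_{\rm ord}}\le\frac2\pi\ln N+\frac4\pi\ln\ln N+O(1).
$$
Both thresholds equal $(1+o(1))\dfrac{\pi}{2\ln N}$ for scalar nodes, and more generally whenever $n_y=N^{1+o(1)}$.

## 5 ISS under RR protocol: unordered delays

The order assumption cannot be removed. The construction below adapts the use of old values in [9] to a network that delivers each packet once.

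**Theorem 5.1.** Let the nodes be scalar, and let a Hadamard matrix $Z$ of order $N$ exist. Then $\gamma_{\rm unord}=1/\sqrt N$ under RR. Specifically, for every $\gamma>1/\sqrt N$ the system
$$
\dot x=-x+\gamma N^{-1/2}Zv+\omega,\qquad y=x, \tag{15}
$$
which has loop gain $\gamma$, is not delay-independently ISS with unordered delays.

**Proof.** First let (1) satisfy $\gamma\sqrt N<1$. For $t\ge(N+1)\tau_M$, each $v_i(t)$ is a sample of age at most $h=(N+2)\tau_M$. Choose $\delta>0$ so that $A+\delta I$ is Hurwitz and
$$
q=\sqrt Ne^{\delta h}\int_0^\infty e^{\delta t}\|g(t)\|\,dt<1.
$$
Then $Y(t)=\sup_{0\le s\le t}e^{\delta s}|y(s)|$ satisfies
$$
Y(t)\le c\big(|x(0)|+|v^0|+e^{\delta t}\Delta\big)+qY(t).
$$
This bounds $y$, hence $v$ and $x$, and gives (3).

Now consider (15) with $\theta=\gamma\sqrt N>1$. Fix $\mu\in(1,\theta)$ and $T$ with $\theta(1-3e^{-T})>\mu$. A *stock of level $a$* is a set of undelivered packets that contains, for each node, $N$ values in $[a,2a]$ and $N$ values in $[-2a,-a]$. Suppose such a stock is available, $|x|_\infty\le2\theta a$ and $\omega=0$. One *stage* proceeds as follows.

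For $j=1,\dots,N$, and for $\epsilon=1$ followed by $\epsilon=-1$, deliver from the stock one packet of each node $i$ with sign $\epsilon Z_{ji}$, and wait for time $T$. This uses up the stock exactly. The bound $|x|_\infty\le2\theta a$ persists, and at the end of each wait
$$
\epsilon x_j\ge\theta a(1-e^{-T})-2\theta ae^{-T}>\mu a.
$$

During the wait with $\epsilon=-1$, the coordinate $x_j$ therefore spends an interval of time in each of $(\mu a,2\mu a)$ and $(-2\mu a,-\mu a)$. Place $N$ complete RR rounds in each of these two intervals. The packets of node $j$ from these rounds, taken over all $j$, form a stock of level $\mu a$.

After the last wait, deliver all the other packets and wait for time $(\mu-1)/\theta$. During this time $|v|_\infty\le2\theta a$, so $|x|_\infty\le2\theta\mu a$. The stage can now be repeated with $\mu a$ in place of $a$.

To create the first stock, take $v^0=0$ and $x(0)=\mathbf 1$, and deliver nothing before $t=3$. Choose a bounded $\omega$, vanishing for $t>3$, that keeps $x=\mathbf 1$ on $[0,1]$, moves it linearly to $-\mathbf 1$, and keeps it there on $[2,3]$. Place $N$ rounds in each of these two intervals.

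All stages have the same length, so (2) holds for some $\tau_M$. The solution is unbounded, which contradicts (3). ∎

## 6 Example: Hadamard coupling

Consider (15) under RR, with $N=4096$ and $\gamma=0.08$. Here $\frac3\pi\ln N+4<12$, so by Theorem 3.3 the system with ordered delays is ISS for every $\tau_M$.

By Theorem 5.1, ISS with unordered delays fails for some $\tau_M$ as soon as $\gamma>1/64$. Hence no criterion that uses only a bound on the ages of the held values can certify this system for all $\tau_M$. By Remark 3.4, discarding outdated packets is enough to restore stability.

Table 1 compares the bounds for several $N$. The simple bound in (12) improves on $1/\sqrt N$ for all $N\ge64$.

**Table 1.** Thresholds for scalar nodes (rounded).

| $N$ | 256 | 4096 | 65536 |
|---|---|---|---|
| $\gamma_{\rm unord}$, Theorem 5.1 (RR) | 0.0625 | 0.0156 | 0.0039 |
| Lower bound $(\frac3\pi\ln N+4)^{-1}$ on $\gamma_{\rm ord}$ (TOD/RR) | 0.107 | 0.083 | 0.068 |
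| Upper bound $1/\Lambda_N$ on $\gamma_{\rm zero}$ (TOD/RR) | 0.223 | 0.160 | 0.125 |

## 7 Conclusions

For open-loop stable linear plants with scalar nodes and ordered packets, the delay-independent gain threshold is asymptotically $\pi/(2\ln N)$ under both TOD and RR. To leading order, arbitrarily long delays cost nothing beyond the loss already caused by scheduling.

The thresholds are worst-case values over plants, and a particular plant may tolerate a larger gain. Their exact values for general finite $N$, and the leading constant for nodes of unrestricted dimension, are not determined here.

## Appendix A. Proof of Lemma 3.2(i)

For $L$-periodic sequences write
$$
\langle\psi,df\rangle=\sum_{l=0}^{L-1}\psi(l)^T\big(f(l+1)-f(l)\big).
$$
We decompose a sequence into layers indexed by amplitude, estimate this pairing on a band of amplitudes, and then average over the bands. The decomposition is a form of rainflow counting (see [16]).

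**Lemma A.1.** Let $f$ be a real $L$-periodic sequence. There exist $L$-periodic sequences $\chi_\lambda,\psi_\lambda$ with values in $[-\frac12,\frac12]$, piecewise constant in $\lambda>0$ and zero for large $\lambda$, such that $\mathrm{TV}(\chi_\lambda)=\mathrm{TV}(\psi_\lambda)=:\nu_f(\lambda)$ and
$$
f=\mathrm{const}+\int_0^\infty\chi_\lambda\,d\lambda,\qquad
\int_0^\infty2\lambda\nu_f(\lambda)\,d\lambda=[f]^2,\qquad
\int_0^\infty\langle\psi_\lambda,df\rangle\,d\lambda=\tfrac12[f]^2.
$$

**Proof.** Call a maximal run of equal entries a plateau. A plateau is a peak if both its neighbors are lower, and a valley if both are higher.

Starting from $f^0=f$, solve $\partial_\lambda f^\lambda=-\chi_\lambda$, where $\chi_\lambda$ is $\frac12$ on the peaks of $f^\lambda$, $-\frac12$ on its valleys and zero elsewhere. Plateaus merge but never split. Peaks and valleys alternate, so their total number $\nu_f(\lambda)$ per period equals $\mathrm{TV}(\chi_\lambda)$.

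The variation $\mathrm{TV}(f^\lambda)$ decreases at the rate $\nu_f(\lambda)$. After finitely many mergers $f^\lambda$ is therefore constant, and from then on we set $\chi_\lambda=\psi_\lambda=0$. This proves the first identity and gives $\mathrm{TV}(f^\lambda)=\int_\lambda^\infty\nu_f$.

Since $|f-f^\lambda|\le\lambda/2$, we have $W_\lambda(f)\le\mathrm{TV}(f^\lambda)$. If a merger produces a peak, then just before the merger the highest of its parts was a peak. By induction, every peak contains an index that has always belonged to a peak, and there $f=f^\lambda+\lambda/2$. Similarly, every valley contains an index where $f=f^\lambda-\lambda/2$.

Mark one such index in each peak and valley, keeping the marks fixed between mergers. The absolute increments of $f$ between consecutive marks sum to $\mathrm{TV}(f^\lambda)+\lambda\nu_f(\lambda)$. Hence $W_\lambda(f)=\mathrm{TV}(f^\lambda)=\int_\lambda^\infty\nu_f$, and integration gives the second identity.

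Let $\psi_\lambda(l)=\frac12$ if the edge $(l,l+1)$ lies between a marked valley and the next marked peak, and $\psi_\lambda(l)=-\frac12$ otherwise. Then $\mathrm{TV}(\psi_\lambda)=\nu_f(\lambda)$ and
$$
\langle\psi_\lambda,df\rangle=\tfrac12\big(W_\lambda(f)+\lambda\nu_f(\lambda)\big).
$$
Integration gives the third identity. ∎

The next proof bounds the area of a closed curve by its Douglas integral [17], in a parametrization adapted to the layers.

**Lemma A.2.** Let $I=[\alpha,\alpha e^\ell]$ with $\alpha>0$. For $\lambda\in I$, let $\chi_\lambda,\psi_\lambda$ be $L$-periodic sequences in $[-\frac12,\frac12]^p$, piecewise constant in $\lambda$. Let $\nu(\lambda)$ be the sum of the total variations of their $2p$ coordinates, and put $\Phi=\int_I2\lambda\nu(\lambda)\,d\lambda$. Then, for every $p\times p$ matrix $M$ and with $E$ as in (11),
$$
\Big|\iint_{I\times I}\langle\psi_\lambda,d(M\chi_\mu)\rangle\,d\lambda\,d\mu\Big|\le\frac{\|M\|}{2\pi}E(\ell)\,\Phi. \tag{16}
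$$

**Proof.** We may assume $\Phi>0$. Let $\zeta_\lambda$ be the closed polygon in $\mathbb R^{2p}$ with successive vertices
$$
(\chi_\lambda(0),\psi_\lambda(0)),\quad(\chi_\lambda(1),\psi_\lambda(0)),\quad(\chi_\lambda(1),\psi_\lambda(1)),\quad\dots
$$
Parametrize all these polygons by one clock. An edge with increments $d_\lambda$ is traversed linearly in time $\int_I2\lambda|d_\lambda|_1\,d\lambda$. An edge of zero duration has $d_\lambda=0$ for almost all $\lambda$ and is omitted. The resulting functions $\zeta_\lambda(t)$ have period $\Phi$ and satisfy, almost everywhere,
$$
\int_I2\lambda|\dot\zeta_\lambda(t)|_1\,d\lambda=1,\qquad
\int_0^\Phi|\dot\zeta_\lambda(t)|_1\,dt=\nu(\lambda). \tag{17}
$$

Put $z=(z',z'')=\int_I\zeta_\lambda\,d\lambda$. The double integral in (16) equals $\int_0^\Phi(z'')^TM\dot z'\,dt$. Write $z(t)=\sum_\xi\hat z_\xi e^{\mathrm i\xi t}$, with $\xi\in(2\pi/\Phi)\mathbb Z$. By Parseval's identity, the absolute value of this integral is at most $\frac12\|M\|\mathcal D$, where
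$$
\mathcal D=\Phi\sum_\xi|\xi||\hat z_\xi|^2
=\frac1\pi\int_0^\infty\!\!\int_0^\Phi\frac{|z(t+h)-z(t)|^2}{h^2}\,dt\,dh.
$$
The last equality uses $\int_0^\infty4h^{-2}\sin^2(\xi h/2)\,dh=\pi|\xi|$. It remains to prove $\pi\mathcal D\le E(\ell)\Phi$.

Fix $t$, $h$ and a coordinate $j$, and set
$$
u_j(\lambda)=|\zeta_{\lambda,j}(t+h)-\zeta_{\lambda,j}(t)|\le1,\qquad U(\lambda)=\int_\alpha^\lambda u_j\le\lambda.
$$
By (17), $U(\lambda)^2=\int_\alpha^\lambda2Uu_j\le\int_I2\mu u_j(\mu)\,d\mu\le h$. Therefore
$$
|z_j(t+h)-z_j(t)|^2\le\int_I2Uu_j\le\int_I2\min\{\lambda,\sqrt h\}\,u_j(\lambda)\,d\lambda.
$$
Also, by (17) and $u_j\le1$,
$$
\sum_j\int_0^\Phi u_j(\lambda)\,dt\le\min\{h\nu(\lambda),\,2p\Phi\}.
$$
Splitting the integral over $h$ at $\lambda^2$, we obtain
$$
\pi\mathcal D\le\int_I\Big(4\lambda\nu+2\lambda\int_{\lambda^2}^\infty\frac{\min\{h\nu,2p\Phi\}}{h^2}\,dh\Big)d\lambda.
$$

Where $\nu>0$, put $X=2p\Phi/(\nu\lambda^2)$. The inner integral equals $\nu(1+\ln X)$ if $X\ge1$, and $\nu X$ if $X<1$. In both cases it is at most $\nu\ln(1+eX)$. Under the probability measure $2\lambda\nu\,d\lambda/\Phi$, the mean of $X$ is at most $4p\int_Id\lambda/\lambda=4p\ell$. Jensen's inequality gives
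$$
\pi\mathcal D\le\Phi\big(2+\ln(1+4ep\ell)\big). \qquad ∎
$$

**Proof of Lemma 3.2(i).** Let $p=n_y$ and $F=Mf$. We may assume $V(F)>0$, and rescale $M$ so that $V(F)=V(f)$. It suffices to show $\kappa_p\|M\|\ge1$.

Apply Lemma A.1 to each coordinate, taking $\chi_\mu$ from $f$ and $\psi_\lambda$ from $F$. Let $\nu_f$ and $\nu_F$ denote the sums over the coordinates, and put $\beta(\lambda,\mu)=\langle\psi_\lambda,d(M\chi_\mu)\rangle$. Then
$$
\iint\beta=\tfrac12V(f)^2,\qquad \int_0^\infty2\lambda(\nu_f+\nu_F)\,d\lambda=2V(f)^2. \tag{18}
$$

Write $d=|\ln(\lambda/\mu)|$. Integrating (16) with respect to $d\alpha/\alpha$ over $(0,\infty)$ gives
$$
\Big|\iint(\ell-d)_+\,\beta\Big|\le\frac{\|M\|}{\pi}\,\ell E(\ell)\,V(f)^2. \tag{19}
$$
A direct estimate and summation by parts give
$$
|\beta(\lambda,\mu)|\le\tfrac12\sqrt p\,\|M\|\min\{\nu_f(\mu),\nu_F(\lambda)\}.
$$
Use $\nu_F(\lambda)$ where $\mu<\lambda$, and $\nu_f(\mu)$ where $\lambda<\mu$. Since $\int_0^\lambda(\ln(\lambda/\mu)-a)_+\,d\mu=\lambda e^{-a}$ for $a\ge0$, (18) yields
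$$
\iint(d-a)_+|\beta|\le\tfrac12\sqrt p\,e^{-a}\|M\|\,V(f)^2. \tag{20}
$$

Finally, for $0\le a<b$,
$$
b-a=(b-d)_+-(a-d)_++R,\qquad 0\le R\le(d-a)_+.
$$
Multiply by $\beta$, integrate, and apply (18)–(20). After division by $\frac12V(f)^2$, this gives
$$
b-a\le\|M\|\Big(\frac2\pi\big(aE(a)+bE(b)\big)+\sqrt p\,e^{-a}\Big).
$$
Hence $\kappa_p\|M\|\ge1$. ∎

## Appendix B. Proof of Lemma 3.2(ii)

Here $[f]$ denotes the seminorm (4) of the whole vector sequence, and $c$ denotes absolute constants. Directly from (4), $[Mf]\le\|M\|[f]$. It therefore suffices to prove
$$
[f]^2\le c\ln(2N)\,V(f)^2,\qquad V(f)^2\le c\ln(2N)\,[f]^2. \tag{21}
$$

Let $J_\lambda(f)$ be the largest number of increments of norm greater than $\lambda$ in one partition. Then $\lambda J_{2\lambda}\le W_\lambda\le\int_\lambda^\infty J_\mu\,d\mu$, so
$$
[f]^2\le\int_0^\infty2\lambda J_\lambda(f)\,d\lambda\le4[f]^2. \tag{22}
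$$

*The first inequality.* If $d=\mathrm{col}\{d_1,\dots,d_N\}$ has $|d|>\lambda$, then
$$
\sum_i\int_{\lambda/\sqrt{2N}}^{\lambda}2\mu\,1_{\{|d_i|>\mu\}}\,d\mu
\ge\sum_i\min\{|d_i|,\lambda\}^2-\frac{\lambda^2}2\ge\frac{\lambda^2}2.
$$
Summing over the increments counted by $J_\lambda(f)$ gives
$$
\lambda^2J_\lambda(f)\le2\sum_i\int_{\lambda/\sqrt{2N}}^\lambda2\mu J_\mu(f_i)\,d\mu.
$$
Integrating with respect to $2\,d\lambda/\lambda$ and using (22), we get $[f]^2\le8\ln(2N)V(f)^2$.

*The second inequality.* For $j\in\mathbb Z$, define an $L$-periodic sequence $f^j$ as follows. Put $f^j(0)=f(0)$. For $l=1,\dots,L-1$, put $f^j(l)=f(l)$ if $|f(l)-f^j(l-1)|>2^j$, and $f^j(l)=f^j(l-1)$ otherwise.

Then $|f-f^j|\le2^j$, and $f^j$ has at most $2m_j$ jumps per period, where $m_j=J_{2^j}(f)$. The differences $d^j=f^j-f^{j+1}$ satisfy $|d^j|\le3\cdot2^j$ and have at most $4m_j$ jumps. Moreover, $f=f(0)+\sum_jd^j$, with finitely many nonzero terms.

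Every periodic sequence $w$ satisfies $W_\lambda(w)\le2\sum_l(|w(l)|-\lambda/2)_+$, and hence $[w]^2\le4\sum_l|w(l)|^2$, with sums over one period. Apply this to the blocks of $d^j$ after removing the repetitions of $d^j$. Together with the Cauchy–Schwarz inequality over the blocks, this gives
$$
\sum_i[d_i^j]^2\le c\,4^jm_j,\qquad \sum_i\mathrm{TV}(d_i^j)\le c\sqrt N\,2^jm_j. \tag{23}
$$

Fix $\mu>0$. The sum of the terms $d^j$ with $2^j\le\mu/24$ has all increments at most $\mu/2$. At most $m=\lceil\log_2(24\sqrt N)\rceil$ indices satisfy $\mu/24<2^j\le\mu\sqrt N$. Since $W_{\lambda+\lambda'}(w+w')\le W_\lambda(w)+W_{\lambda'}(w')$,
$$
W_\mu(f_i)\le\sum_jW_{\mu/(2m)}(d_i^j)+\sum_{2^j>\mu\sqrt N}\mathrm{TV}(d_i^j).
$$
Integrate over $\mu$, sum over $i$ and use (23). This gives $V(f)^2\le cm\sum_j4^jm_j$. As $J_\lambda$ is nonincreasing in $\lambda$, (22) gives $\sum_j4^jm_j\le c[f]^2$. This proves (21). ∎
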